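# Short proofs of interval bounds for arbitrarily quantified reachability problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goubault and Putot gave inner and outer approximations of the set of values that a function can be made to take under an arbitrary alternation of quantifiers. We prove their scalar theorem at full strength in two paragraphs, with their exact affine formula as a corollary. The same invariant, with one use of Brouwer's theorem per alternation, proves their vector-valued theorem for every $C^1$ function when the intervals are the mean-value ones that their method computes. No selection theorem is needed. We also prove the vector-valued theorem for arbitrary intervals when continuous Skolem functions exist, as the original argument requires. Some restriction is necessary: the unrestricted statement fails for a pair of quadratic polynomials.

## 1 Introduction

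Whether a controlled system can reach a state depends on the order in which controls and disturbances are chosen. If a control $u$ is fixed before a disturbance $w$ is known, and a correction $v$ is applied afterwards, the states that can be guaranteed are
$$\{z \mid \exists u,\ \forall w,\ \exists v,\ z=f(u,w,v)\}.$$
Further control periods add further alternations.

Goubault and Putot [7] approximate such sets for any number of alternations. Their method rests on two theorems. The first bounds the set from inside and outside when $f$ is scalar. The second assembles scalar inner approximations into a box when $f$ is vector-valued. We obtain the inner approximations in both settings by keeping the remaining distance to the target in a prescribed interval.

### 1.1 Problem statement

Let $X_i=[-1,1]^{d_i}$ for $i=1,\dots,2n$, and let $f:X_1\times\dots\times X_{2n}\to\mathbb R^m$. With each block of variables $x_i$ ranging over $X_i$, the set to approximate is
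$$R(f)=\{z\in\mathbb R^m\mid \forall x_1,\ \exists x_2,\ \dots,\ \forall x_{2n-1},\ \exists x_{2n},\ z=f(x_1,\dots,x_{2n})\}. \tag{1}$$
We allow $d_i=0$, in which case $X_i$ is a point, so every quantifier prefix has this form. The endpoints of a compact interval $I$ are written $\underline I$ and $\overline I$, and $[a,b]$ is empty when $a>b$.

**Example 1 (running example).** We use the prefix $\exists(u_1,u_2),\ \forall w,\ \exists(v_1,v_2)$, so that $n=2$ and $d_1=0$, with
$$f_1=3u_1+u_1u_2+w+3v_1+v_1v_2,\qquad f_2=3u_2-u_1u_2+w+3v_2-v_1v_2 .$$

### 1.2 Quantified problems as games

Formula (1) describes a game of $n$ rounds. In round $l$ an opponent picks $x_{2l-1}$ and a controller answers with $x_{2l}$. Both see all earlier moves. Then $z\in R(f)$ exactly when the controller has a strategy that ensures $f(x)=z$. This reading is standard; see [13] for its use in interval analysis.

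### 1.3 Related work

*Quantified reachability.* The scalar theorem of [7] is proved there in four steps:

1. a recursion on quantifiers (Lemma 1);
2. an exact formula for affine functions, by two interleaved inductions (Proposition 1);
3. a comparison of $f$ with two auxiliary affine problems (Proposition 2);
4. a rescaling of those problems to fit the formula (Appendix F).

The proof of the vector-valued theorem draws continuous Skolem functions from the theory of modal intervals (see [3]) and applies Brouwer's theorem to all variables at once. It extends the one-alternation result of [5], recalled in [6]. The telescoping decomposition, the mean-value bounds and the assignment of variables to components used below all come from these works, as does the idea of taking a fixed point of Skolem functions.

The method also appears in [8,9] and is applied in [4]. Our numbering and comparisons refer to the preprint [7]; we have not consulted the full texts of [8,9].

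*Interval linear systems.* Lakeyev and Sharaya [10, Theorem 3] eliminate arbitrary quantifier prefixes from interval linear equations by induction on the number of blocks. Their result already contains the width conditions of the affine case. It could replace step 2 above, but the passage to non-linear functions would remain.

*Target sets and existence tests.* Our invariant is an interval instance of the classical backward construction of target sets in minimax control [1]. Our fixed-point step adapts the usual derivation of the Poincaré–Miranda theorem [11] from Brouwer's. Checking Miranda's conditions with derivative bounds is a familiar existence test [12].

### 1.4 Contributions

Theorem 1 is the scalar theorem of [7], including its emptiness criterion. Its proof replaces the four steps above by one invariant for the inner bound and two plays of the game for the outer bound. It introduces no auxiliary problem and cites no result.

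The vector-valued theorem of [7] is false if read literally, for arbitrary intervals (Example 3). Theorem 2 proves two forms of it:

- for the intervals computed from mean-value bounds, with $f$ merely $C^1$;
- for arbitrary intervals, given the continuous Skolem functions on which the original proof relies.

The first form uses no Skolem functions. In both, moves are chosen round by round, so there is no need to show that a global fixed point respects the order of the quantifiers.

Beyond elementary calculus, we use only Brouwer's theorem [2]: *a continuous map from a non-empty compact box in $\mathbb R^d$ to itself has a fixed point.* Complete proofs are in Appendices A to C.

## 2 Approximations for scalar-valued functions

In this section $m=1$. We treat general functions in Section 2.1 and specialize to smooth and affine ones in Section 2.2.

### 2.1 Inner and outer bounds for general functions

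Put
$$F_i=f(x_1,\dots,x_i,0,\dots,0),\qquad H_i(x_1,\dots,x_i)=F_i-F_{i-1}.$$
Thus $F_0=f(0)$, $F_{2n}=f(x)$, and $H_i$ is the effect of the $i$-th move. Non-empty compact intervals $I_i,O_i$ are called *enclosures* if, for all $i$ and all $x_1,\dots,x_{i-1}$,
$$I_i\subseteq\{H_i(x_1,\dots,x_{i-1},y)\mid y\in X_i\}\subseteq O_i. \tag{2}$$

**Remark 1.** In [7], these inclusions are assumed for the increment of each single coordinate, and the intervals are then summed over each block. The sums satisfy (2). Indeed, $H_i$ is the sum of the increments of its coordinates, which gives the outer inclusion. For the inner one, split a given value into one summand per coordinate and realize the summands in order.

For $l=1,\dots,n+1$, with empty sums equal to zero, define
$$a_l=\sum_{k=l}^n(\overline O_{2k-1}+\underline I_{2k}),\qquad b_l=\sum_{k=l}^n(\underline O_{2k-1}+\overline I_{2k}),\qquad T_l=[a_l,b_l],$$
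$$A_l=\sum_{k=l}^n(\overline I_{2k-1}+\underline O_{2k}),\qquad B_l=\sum_{k=l}^n(\underline I_{2k-1}+\overline O_{2k}).$$

**Theorem 1** ([7, Theorem 1]). *Let $f$ be any scalar function with enclosures (2).*

*(i) If $a_l\le b_l$ for $l=1,\dots,n$, then $f(0)+T_1\subseteq R(f)$.*

*(ii) If $A_l\le B_l$ for $l=1,\dots,n$, then $R(f)\subseteq f(0)+[A_1,B_1]$. Otherwise $R(f)=\emptyset$.*

The inequalities $a_l\le b_l$ and $A_l\le B_l$ are the width conditions of [7], rearranged. For (i), the controller keeps $z-F_{2l-2}$ in $T_l$. For (ii), the opponent pushes always up or always down. Appendix A has the proof.

### 2.2 Mean-value enclosures and exact affine bounds

Call $I_i$ *anchored* if there are two points $p,q\in X_i$ such that, for all $x_1,\dots,x_{i-1}$,
$$H_i(x_1,\dots,x_{i-1},p)\le\underline I_i,\qquad H_i(x_1,\dots,x_{i-1},q)\ge\overline I_i. \tag{3}$$
The *mean-value enclosures* of [7, Remark 6] have this property, which we need in Section 3.

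**Proposition 1.** *Let $f$ be $C^1$. For each block $i$ and each coordinate $k$ of that block, suppose that*
$$0\le\underline\nabla_k\le|\partial_kf|\le\overline\nabla_k\quad\text{on } X_1\times\dots\times X_i\times\{0\}.$$
*Then $I_i=(\sum_k\underline\nabla_k)[-1,1]$ and $O_i=(\sum_k\overline\nabla_k)[-1,1]$, with sums over block $i$, are enclosures, and every $I_i$ is anchored.*

The anchors are read off from the signs of the derivatives; see Appendix B.

**Example 2 (running example, continued).** For $f_1$ we can take $I_1=O_1=\{0\}$, $I_2=I_4=[-2,2]$, $O_2=O_4=[-5,5]$ and $I_3=O_3=[-1,1]$. Then $T_2=[-1,1]$ and $T_1=[-3,3]$, and Theorem 1 gives $[-3,3]\subseteq R(f_1)\subseteq[-9,9]$.

For affine functions the two bounds coincide.

**Corollary 1** ([7, Proposition 1]). *Let $f=\delta_0+\sum_i\langle\Delta_i,x_i\rangle$ and $\rho_l=\sum_{k=l}^n(\|\Delta_{2k}\|_1-\|\Delta_{2k-1}\|_1)$. Then $R(f)=\delta_0+[-\rho_1,\rho_1]$ if every $\rho_l\ge0$, and $R(f)=\emptyset$ otherwise.*

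*Proof.* Take $I_i=O_i=\|\Delta_i\|_1[-1,1]$ in Theorem 1. Then $a_l=A_l=-\rho_l$ and $b_l=B_l=\rho_l$. ∎

## 3 Approximations for vector-valued functions

Since $R(f)\subseteq\prod_jR(f_j)$, outer approximations follow from Theorem 1. For inner approximations, each existential coordinate is assigned to one of the $m$ components. This splits each existential block as
$$x_{2l}=(x_{2l}^1,\dots,x_{2l}^m)\in X_{2l}^1\times\dots\times X_{2l}^m,$$
where some parts may have no coordinates. Write $x_{2l}^{-j}$ for all parts other than the $j$-th. As in [7, Section 3], component $j$ treats these as disturbances:
$$R^j=\{\zeta\in\mathbb R\mid \forall(x_1,x_2^{-j}),\ \exists x_2^j,\ \dots,\ \forall(x_{2n-1},x_{2n}^{-j}),\ \exists x_{2n}^j,\ \zeta=f_j(x)\}. \tag{4}$$
This is a scalar problem of the form (1). We mark its data $F,H,I,O,a,b,T$ with a superscript $j$. In particular,
$$F^j_{2l}=f_j(x_1,\dots,x_{2l},0,\dots,0),$$
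and $F^j_{2l-1}$ is the same expression with $x^j_{2l}$ set to $0$.

Theorem 2 of [7] asserts that intervals $Z_j\subseteq R^j$ satisfy $\prod_jZ_j\subseteq R(f)$ when $f$ is elementary, a class that includes polynomials [6, footnote 1]. Its predecessor [6, Theorem 3] specifies how the intervals are constructed, but the statement in [7] does not. We first show that some such condition is needed.

**Example 3.** Take the prefix $\exists(x,y)\in[-1,1]^2$ and
$$f_1=x^2+xy,\qquad f_2=y^2-xy,$$
with $x$ assigned to $f_1$ and $y$ to $f_2$. For each $y$, the function $f_1(\cdot,y)$ vanishes at $0$ and equals $1+|y|$ at one of $\pm1$. Hence $[0,1]\subseteq R^1$, and likewise $[0,1]\subseteq R^2$. These intervals are even outputs of Theorem 1, with $I^j_1=O^j_1=\{0\}$, $I^j_2=[0,1]$ and $O^j_2=[-2,2]$.

Yet $(1,1)\notin R(f)$. Adding the equations $f_1=1$ and $f_2=1$ gives $x^2+y^2=2$. So $|x|=|y|=1$, and then $f_1\in\{0,2\}$.

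What fails is continuous selection. A solution of $x^2+xy=1$ in the square has $|x|\ge\frac12$ and $xy\ge0$, so every choice of $x$ as a function of $y$ jumps at $y=0$.

By *Skolem functions* for $\zeta\in R^j$ we mean maps $g^j_l$ with values in $X^j_{2l}$, for $l=1,\dots,n$, such that $f_j(x)=\zeta$ whenever
$$x^j_{2l}=g^j_l(x_1,\dots,x_{2l-1},x_{2l}^{-j})\quad\text{for all } l. \tag{5}$$

**Theorem 2.** *For any assignment of the existential coordinates, $Z_1\times\dots\times Z_m\subseteq R(f)$ holds in each of the following cases.*

*(a) The function $f$ is continuous, and $Z_j=f_j(0)+T^j_1$ is obtained from enclosures for (4) in which every $T^j_l$ is non-empty and every $I^j_{2l}$ is anchored.*

*(b) For every $j$, each $\zeta\in Z_j$ belongs to $R^j$ and has continuous Skolem functions.*

In case (a), the controller maintains the $m$ invariants of Theorem 1 simultaneously. Appendix C has the proof.

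**Corollary 2.** *If $f$ is $C^1$, the product of the inner intervals that Theorem 1(i) gives for the problems (4), using mean-value enclosures, lies in $R(f)$. If $f$ is affine, then $\prod_jR^j\subseteq R(f)$.*

*Proof.* The first claim combines Proposition 1 and Theorem 2(a). For the second, we may assume that every $R^j$ is non-empty. By Corollary 1, each $R^j$ is then such a mean-value interval. ∎

So the unrestricted statement holds for affine maps, and the degree in Example 3 is the least possible.

**Example 4 (running example, continued).** Assign $u_j$ and $v_j$ to $f_j$. For both components, Proposition 1 gives $O^j_1=\{0\}$, $O^j_3=[-1,1]$ and $I^j_2=I^j_4=[-2,2]$, with anchors $p=-1$ and $q=1$. Hence $T^j_2=[-1,1]$, $T^j_1=[-3,3]$, and $[-3,3]^2\subseteq R(f)$.

**Remark 2.** Theorem 2(a) implies Brouwer's theorem, so a tool of that strength cannot be avoided. Let $g$ map $K=[\frac12,1]^m$ continuously to itself, and let $P$ be the nearest-point projection onto $K$. Take $n=1$ with no universal variables, put $f_j(y)=y_j/g_j(P(y))$, and assign $y_j$ to $f_j$. Then $f_j=0$ when $y_j=0$, and $f_j\ge1$ when $y_j=1$, so (a) applies with $Z_j=[0,1]$. A solution of $f(y)=(1,\dots,1)$ satisfies $y=g(P(y))\in K$ and is therefore a fixed point of $g$.

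## 4 Conclusion

One interval invariant accounts for the scalar inner bound of [7] and for its joint mean-value boxes. The scalar outer bound needs only two extreme plays. Example 3 does not affect the mean-value method, which Corollary 2 shows to be sound for all $C^1$ functions. It does show that other scalar inner approximations need checking before their product is taken, and Theorem 2 gives two sufficient conditions. We have not examined the higher-order methods of [6,9].

## A Proof of Theorem 1

(i) Let $z\in f(0)+T_1$. The controller keeps $z-F_{2l-2}\in T_l$ at the start of round $l$, which holds for $l=1$. Given this invariant, any move of the opponent has $H_{2l-1}\in O_{2l-1}$, so
$$\underline I_{2l}+a_{l+1}=a_l-\overline O_{2l-1}\ \le\ z-F_{2l-1}\ \le\ b_l-\underline O_{2l-1}=\overline I_{2l}+b_{l+1}. \tag{6}$$
Since $T_{l+1}$ is non-empty, this says that $z-F_{2l-1}=h+t$ for some $h\in I_{2l}$ and $t\in T_{l+1}$. By (2), the controller can choose $x_{2l}$ with $H_{2l}=h$, and then $z-F_{2l}=t\in T_{l+1}$. After the last round, $z-f(x)\in T_{n+1}=\{0\}$.

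(ii) Let $z\in R(f)$, and let the controller follow a winning strategy. Fix $l$ and any moves of the opponent in the first $l-1$ rounds. This fixes the number $r=z-F_{2l-2}$. However the opponent continues, the game ends with $f(x)=z$, so
$$r=\sum_{k=l}^n(H_{2k-1}+H_{2k}),\qquad H_{2k}\in O_{2k}.$$
By (2), the opponent can make $H_{2k-1}=\overline I_{2k-1}$ in every remaining round, which gives $r\ge A_l$. It can instead make $H_{2k-1}=\underline I_{2k-1}$ in every remaining round, which gives $r\le B_l$. Thus $R(f)\neq\emptyset$ forces $A_l\le B_l$ for every $l$, and the case $l=1$ gives $z-f(0)\in[A_1,B_1]$. ∎

## B Proof of Proposition 1

Fix a block $i$. If $\underline\nabla_k>0$, the continuous function $\partial_kf$ has a constant sign $\sigma_k=\pm1$ on the connected set $X_1\times\dots\times X_i\times\{0\}$. Otherwise put $\sigma_k=0$. In both cases $\sigma_k\partial_kf\ge\underline\nabla_k$ on that set. The identity
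$$H_i(x_1,\dots,x_{i-1},y)=\int_0^1\sum_k y_k\,\partial_kf(x_1,\dots,x_{i-1},ty,0,\dots,0)\,dt$$
shows that $H_i\in O_i$, and that (3) holds with $p=-\sigma$ and $q=\sigma$. The intermediate value theorem on the segment from $p$ to $q$ gives the inner inclusion in (2). ∎

## C Proof of Theorem 2

Fix $z\in\prod_jZ_j$. In each case we describe the controller's answer in round $l$, when $x_1,\dots,x_{2l-1}$ have been played.

(a) The controller keeps $z_j-F^j_{2l-2}\in T^j_l$ for all $j$. This holds for $l=1$, and for $l=n+1$ it says that $z=f(x)$.

Assume that it holds at the start of round $l$. Write $[\alpha_j,\beta_j]=T^j_{l+1}$, and let $p^j,q^j$ be the anchors of $I^j_{2l}$. For $s\in[0,1]^m$, consider the answer
$$x^j_{2l}=(1-s_j)p^j+s_jq^j\qquad(j=1,\dots,m),$$
and let $r_j(s)=z_j-F^j_{2l}$ be the resulting residual, a continuous function of $s$. Inequality (6) for problem (4) holds for every $s$, because in that problem $x^{-j}_{2l}$ is part of the opponent's move. Subtracting $H^j_{2l}$ and using (3), we get
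$$r_j(s)\ge\alpha_j\ \text{ if } s_j=0,\qquad r_j(s)\le\beta_j\ \text{ if } s_j=1. \tag{7}$$

Let $e_j(s)$ be $r_j(s)$ minus its nearest point in $[\alpha_j,\beta_j]$. By Brouwer's theorem, the continuous map
$$s\mapsto\big(\min\{1,\max\{0,\,s_j+e_j(s)\}\}\big)_{j=1,\dots,m}$$
has a fixed point $s\in[0,1]^m$. If $r_j(s)>\beta_j$, then $e_j(s)>0$, which forces $s_j=1$ and contradicts (7). If $r_j(s)<\alpha_j$, then $e_j(s)<0$, which forces $s_j=0$ and again contradicts (7). So this answer gives $z_j-F^j_{2l}\in T^j_{l+1}$ for all $j$.

(b) Take continuous Skolem functions $g^j_l$ for each $z_j$. The controller plays a fixed point of the continuous map
$$X_{2l}\to X_{2l},\qquad y\mapsto\big(g^j_l(x_1,\dots,x_{2l-1},y^{-j})\big)_{j=1,\dots,m}.$$
At the end of the game, (5) holds for every $j$, so $f(x)=z$. ∎
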